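# The Cost of a Correct Acyclicity Constraint in Structure Learning from Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Gao and Jia (2024) learn the network behind a $d$-dimensional point process by maximizing the likelihood over directed acyclic graphs (DAGs). We ask whether this constraint can delete true edges when the true network is acyclic. Let $T$ be the observation time and $\beta$ the smallest magnitude of an edge weight, in the regime $d^4/T\to0$. Without the constraint, $T\beta^2$ of order $\log d$ suffices to recover the graph. With it, the following hold. (i) To retain all edges of every DAG of width at most $k$, the unregularized estimator needs $T\beta^2$ of order exactly $d\sqrt{k}\,\log^{3/4}(ed/k)$. This gives $d\log^{3/4}d$ for a directed path and $d^{3/2}$ in the worst case, whereas the previous sufficient condition was $T\beta^2\gg d^2$. (ii) In homogeneous networks of bounded degree with order $d$ edges, asymptotically half of the true edges point against the estimated order when $T\beta^2\ll\sqrt d$. (iii) For longer recordings, the polynomial cost persists under lasso and adaptive lasso penalties, and we determine its exponent for a path.

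**Keywords:** acyclicity constraint; generic chaining; minimum signal strength; multivariate counting process; up-right matching.

## 1 Introduction

Multi-dimensional point processes describe interacting streams of events, such as neuronal spike trains. Building on Gao et al. (2024), Zhang et al. (2024) estimate the interaction graph by maximum likelihood under an acyclicity constraint. Their Theorem 2 shows that the constraint acts as a regularizer. Even without a penalty, it removes at least $d(d-1)/2$ false edges and no true edge, provided that $d^4/T\to0$ and $T\beta^2/d^2\to\infty$.

The last condition is much stronger than what is needed to detect an edge. Observation time of order $\log d$ is optimal for sparse, weakly coupled linear Hawkes networks (Linkerhägner et al., 2026), and polylogarithmic time recovers the undirected dependency graph in non-stationary settings (Mossel and Sridhar, 2026). For Gaussian DAG models, there are sufficient signal conditions for penalized estimators (van de Geer and Bühlmann, 2013; Aragam et al., 2015), and the roles of sparsity and acyclicity have been compared (Ng et al., 2020). None of these works shows whether a polynomial signal condition is an artifact of the proof or a real cost of the constraint.

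We show that the cost is real. The scores of the edges $i\to j$ and $j\to i$ are integrals against orthogonal martingales, so different orders of the nodes fit different parts of the noise. Giving up a true edge makes many new orders available, and the best of them can gain more from noise than the edge was worth.

Two classical problems describe the extreme cases. The best ordering of a random tournament beats the average by order $d^{3/2}$ (Spencer, 1971; de la Vega, 1983); Kunisky et al. (2024) study a version with a planted signal on all pairs. The exponent $3/4$ comes from planar matching (Shor, 1986; Leighton and Shor, 1989; Talagrand, 1994), and also governs curves in a Brownian potential (Otto et al., 2025). We adapt Talagrand's treatment of matching to shuffles of $k$ ordered lists, which interpolates between the two problems.

Our contributions are the following.

- We find the sharp order of the signal needed by the unregularized constrained estimator, uniformly in the width of the DAG. The sufficiency part allows strong edges and correlated covariates.
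- We show that the loss is not confined to a few edges of special graphs. Below $T\beta^2\asymp\sqrt d$, it affects half the edges of every homogeneous bounded-degree DAG with order $d$ edges.
- For a path, we determine how the critical exponent varies with the penalty level, for both penalties used by Zhang et al. (2024).

Section 2 defines the model and estimators, Section 3 states the results, and Section 4 discusses their scope. Notation and proofs are in Appendices A and B.

## 2 Model and estimators

### 2.1 Point process model

Let $N_1,\dots,N_d$ be counting processes on $[0,T]$, with no common jumps and no events before time $0$. Following Zhang et al. (2024), node $j$ has conditional intensity

$$\lambda_j(t)=\exp\{\tilde w_j^\top\tilde x(t)\},\qquad \tilde x(t)=(1,x(t)^\top)^\top,\qquad x_i(t)=g\big(N_i((t-\phi,t])/\phi\big). \tag{1}$$

Here $\tilde w_j=(w_{0,j},w_j^\top)^\top$ and $w_j=(w_{1,j},\dots,w_{d,j})^\top$, with $w_{j,j}=0$ throughout. The graph has an edge $i\to j$ when $w_{i,j}\ne0$. Stars denote true values, $s^*$ is the number of true edges, and $\beta$ is the minimum of $|w^*_{i,j}|$ over them.

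### 2.2 Constrained and unconstrained estimators

Consider the objective

$$\sum_{j}\mathcal L_j(\tilde w_j)+\sum_{1\le i\ne j\le d}\eta_{i,j}|w_{i,j}|,\qquad \mathcal L_j(\tilde w_j)=\frac1T\int_0^T\big[e^{\tilde w_j^\top\tilde x(t)}dt-\tilde w_j^\top\tilde x(t-)\,dN_j(t)\big]. \tag{2}$$

The *nonDAG estimator* minimizes (2). A *DAG estimator* is any global minimizer of (2) among parameters whose graph is acyclic. For an estimator, $\mathrm{Mi}$ counts the true edges estimated as zero, and $\mathrm{Rv}$ counts those estimated with the wrong sign.

An *order* $\pi$ assigns distinct positions $\pi(i)\in\{1,\dots,d\}$ to the nodes, and we write $i\prec j$ if $\pi(i)<\pi(j)$. Let $\mathrm{Back}(\pi)$ count the true edges $i\to j$ with $j\prec i$. If $\hat\pi$ is a topological order of a DAG estimator, then $\mathrm{Mi}\ge\mathrm{Back}(\hat\pi)$.

The *width* of a DAG is the largest size of a set of nodes no two of which are joined by a directed path. Width one means that the causal order is unique.

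## 3 Statistical cost of the acyclicity constraint

All limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one. We use four conditions.

**B1.** The window $\phi$ and the function $g$ are fixed. The function $g$ is bounded, nondecreasing and not identically zero, with $g(0)=0$.

**B2.** The true graph is a nonempty DAG, and $\max_j\|\tilde w_j^*\|_1\le c_1$.

**B3.** With $\bar x=T^{-1}\int_0^T\mathrm Ex(t)\,dt$, the smallest eigenvalue of $\Sigma=T^{-1}\int_0^T\mathrm E[\{x(t)-\bar x\}\{x(t)-\bar x\}^\top]dt$ is at least $c_2>0$.

**B4.** $d\to\infty$ and $d^4/T\to0$.

When $d\to\infty$, these follow from conditions A1–A6 of Zhang et al. (2024). Condition B3 is a weaker, centered form of their A6. Centering matters, because for independent nodes the uncentered Hessian has an eigenvalue of order $1/d$.

Our lower bounds use the following networks. Fix $\mu>0$ and $\Delta<\infty$. A DAG network is *weak* if:

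- all baselines equal $\log\mu$;
- every node meets at most $\Delta$ edges;
- all edge weights are $\pm\beta$, with $T\beta^2\le d^2$.

Under B1 and B4, weak networks satisfy B2 and B3 (see Lemma B.1).

### 3.1 Scenario (i): without regularization

In this subsection $\eta_{i,j}\equiv0$. The first result is a benchmark.

**Lemma 1 (Logarithmic signal suffices without the constraint)** *Under B1–B4, there is a constant $C$ such that w.h.p. the nonDAG estimator satisfies $\max_{i,j\ge1}|\hat w_{i,j}-w^*_{i,j}|\le C\sqrt{\log d/T}$. Hence, if $T\beta^2>4C^2\log d$, thresholding at this level recovers the signed graph w.h.p.*

For $1\le k\le d$, define

$$\psi(d,k)=d\sqrt k\,\log^{3/4}(ed/k).$$

**Theorem 1 (Sharp signal strength for the DAG estimator)** *Assume B1 and B4. There are constants $C_*,c_*>0$ such that the following hold for every sequence $1\le k\le d$.*

*(i) Suppose that B2 and B3 hold, the true DAG has width at most $k$, and $T\beta^2\ge C_*\psi(d,k)$. Then w.h.p. a DAG estimator exists, and every DAG estimator has $\mathrm{Mi}=\mathrm{Rv}=0$.*

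*(ii) There is a DAG of width at most $k$ and maximum degree at most three with the following property. For every weak network on it with $T\beta^2\le c_*\psi(d,k)$, w.h.p. every DAG estimator has $\mathrm{Mi}\ge1$. For $k=1$ this DAG is the directed path.*

*The constant $C_*$ depends only on $g,\phi,c_1,c_2$, and $c_*$ depends only on $g,\phi,\mu$.*

Since $\psi(d,k)\le Cd^{3/2}$, part (i) lowers the exponent in condition A7 of Zhang et al. (2024) from $2$ to $3/2$. Part (ii) shows that $3/2$ is optimal under B1–B4. The next theorem identifies when the loss becomes extensive.

**Theorem 2 (Loss of half the edges)** *Assume B1 and B4, and consider weak networks with $\liminf s^*/d>0$. For any topological order $\hat\pi$ of a DAG estimator,*

$$\frac{\mathrm{Back}(\hat\pi)}{s^*}\xrightarrow{\ \mathrm P\ }\begin{cases}1/2,& \text{if } T\beta^2/\sqrt d\to0,\\ 0,& \text{if } T\beta^2/\sqrt d\to\infty.\end{cases}$$

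Thus, when $\log d\ll T\beta^2\ll\sqrt d$, thresholding recovers the entire graph, while the constrained estimator orients the true edges no better than a random order does.

### 3.2 Scenario (ii): with regularization

Let $\iota=\mu\,\mathrm{var}\{g(Q/\phi)\}>0$, where $Q$ is Poisson with mean $\mu\phi$. This is the limiting Fisher information per unit time for one edge of a weak network. With $\breve w$ the unregularized nonDAG estimator, take

$$\eta_{i,j}=\iota\,t_0\,|t_0/\breve w_{i,j}|^q,\qquad t_0=\sqrt{2\gamma\log d/(\iota T)},\qquad q\in\{0,2\}. \tag{3}$$

The cases $q=0$ and $q=2$ are the lasso and adaptive lasso penalties of Zhang et al. (2024). Both threshold at $\sqrt{2\gamma\log d}$ standard errors, a level that a standard normal variable exceeds with probability $d^{-\gamma+o(1)}$.

**Theorem 3 (Critical exponent under regularization)** *Assume B1, $d\to\infty$ and $T\ge d^{20}$. Consider a weak network on the directed path with $T\beta^2=d^b$, and the penalty (3), where $b\in(0,2]$ and $\gamma\in(0,2)$ are fixed. The following hold w.h.p.*

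*(i) The regularized nonDAG estimator has $\mathrm{Mi}=0$.*

*(ii) If $b>1-\gamma/2$, every regularized DAG estimator has $\mathrm{Mi}=0$.*

*(iii) If $b<1-\gamma/2$, every regularized DAG estimator has $\mathrm{Mi}\ge1$.*

Up to a factor $d^{o(1)}$, the critical signal is the square root of the number $d^{2-\gamma}$ of null coefficients that pass the threshold. The polynomial cost disappears only as $\gamma$ approaches $2$, where the penalty removes essentially all false edges by itself.

## 4 Discussion

A correct acyclicity constraint can raise the signal needed to retain the true edges from logarithmic to polynomial in $d$. This is compatible with the gains reported by Zhang et al. (2024), which come mainly from fewer false edges.

Several questions remain. **(a)** Theorem 1 gives the worst case for each width, up to constants. It does not give the threshold of each individual DAG. **(b)** Our negative results concern weights that shrink with $T$, as they must when $d^4/T\to0$. Shorter recordings are not covered, and the exponent $20$ in Theorem 3 was chosen for convenience. **(c)** The results concern global minimizers. A local method, such as the Flex-AL algorithm as implemented, may behave differently.

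## Appendix A. Notation

Positive constants $c,C$ may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\lambda_j$ now denotes the true intensity.

We whiten the covariates with deterministic matrices $L_j$. In general, $L_j=H_j^{-1/2}$, where $H_j=T^{-1}\int_0^T\mathrm E(\tilde x\tilde x^\top\lambda_j)\,dt$. In arguments specific to weak networks, $L_j$ is instead defined by $L_j\tilde x=(\mu^{-1/2},\iota^{-1/2}(x-\bar x)^\top)^\top$. Set

$$a_j(t)=\frac{L_j\tilde x(t)}{\sqrt T},\qquad Y_j(t)=\int_0^ta_j(s-)\{dN_j(s)-\lambda_j(s)ds\},\qquad V_j(t)=\int_0^ta_ja_j^\top\lambda_j\,ds,$$

and $Y_j=Y_j(T)$. With $u=\sqrt T\,L_j^{-\top}(\tilde w_j-\tilde w_j^*)$, define the convex function

$$\ell_j(u)=2T\{\mathcal L_j(\tilde w_j)-\mathcal L_j(\tilde w_j^*)\}.$$

Let $\ell(\pi)$ be the minimum of $\sum_j\ell_j$ subject to $w_{i,j}=0$ whenever $j\prec i$. Every topological order of an unregularized DAG estimator minimizes $\ell(\pi)$.

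Let $P_{j,\pi}$ be the orthogonal projection onto the image under $L_j^{-\top}$ of the vectors supported on $\{0\}\cup\{i:i\prec j\}$. Its rank is $\pi(j)$. For an array $y=(y_1,\dots,y_d)$ of vectors in $\mathbb R^{d+1}$, put

$$X_y(\pi)=\sum_j\|P_{j,\pi}y_j\|^2-R,\qquad R=d(d+1)/2.$$

For weak networks, $P_{j,\pi}$ is a coordinate projection and $u_i=\sqrt{\iota T}(w_{i,j}-w^*_{i,j})$ for $i\ge1$. We then write $\theta_{i,j}=\sqrt{\iota T}\,w^*_{i,j}$ and $\theta=\sqrt{\iota T}\,\beta$.

The letters $Z$ and $\zeta$ denote arrays of independent standard normal variables, and $Z_{i,j}$ is coordinate $i$ of $Z_j$. For two orders, $K(\pi,\pi')$ counts the pairs on which they disagree, and $D(\pi,\pi')=\sum_i|\pi(i)-\pi'(i)|$. Diaconis and Graham (1977) proved that $K\le D\le2K$.

## Appendix B. Proofs of main results

Appendix B.1 reduces the likelihood to a Gaussian ordering problem. Appendix B.2 analyzes that problem, and Appendix B.3 proves the results of Section 3.

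### B.1 Preliminary lemmas on the likelihood

Assume B1 and B4, and either B2–B3 or a weak network. Put $\delta=C\sqrt{d/T}$ and $\epsilon=Cd\sqrt{\log d/T}$, with $C$ large. By B4,

$$\delta=o(d^{-3/2}),\qquad\epsilon=o(\sqrt{\log d}/d).$$

**Lemma B.1 (Whitening)** *We have $\|a_j(t)\|\le\delta$ and $\|u\|^2\ge cT\|w_j-w_j^*\|^2$. W.h.p.,*

$$\max_j\|V_j(T)-\mathbf I\|\le\epsilon,\qquad\max_j\|Y_j\|\le C\sqrt d. \tag{B.1}$$

*Moreover, weak networks satisfy B3.*

**Proof** The intensities are bounded above and away from zero. Hence $H_j\succeq cH$, where $H=T^{-1}\int\mathrm E\tilde x\tilde x^\top dt$. For the general whitening, the first two claims follow from B3 and the identities

$$\tilde x^\top H^{-1}\tilde x=1+(x-\bar x)^\top\Sigma^{-1}(x-\bar x),\qquad\tilde v^\top H\tilde v=(v_0+v^\top\bar x)^2+v^\top\Sigma v.$$

In this case $\mathrm EV_j(T)=\mathbf I$. For the weak whitening, the first two claims are immediate.

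Construct each $N_j$ by thinning its own independent planar Poisson process at height $\lambda_j(t-)$. For a weak network, let $x^{(0)}$ be the covariates obtained by thinning at height $\mu$. Let $x^{(1)}$ be those obtained by thinning at the intensities (1) computed from $x^{(0)}$. Since $|\lambda_j-\mu|\le C\beta$, we obtain successively

$$\mathrm P\{x_j(t)\ne x^{(0)}_j(t)\}\le C\beta,\qquad\mathrm P\{x_j(t)\ne x^{(1)}_j(t)\}\le C\beta^2.$$

The variable $x_j^{(1)}(t)$ uses only the Poisson processes of $j$ and its parents. It is therefore independent of $x_i^{(1)}(t)$ for all but $(\Delta+1)^2$ values of $i$. So, for $t\ge\phi$, every row of $\mathrm{cov}\{x(t)\}-(\iota/\mu)\mathbf I$ has absolute sum at most $C(\beta+d\beta^2)$. For such $t$ we also have $|\mathrm Ex_i(t)-\bar x_i|\le C(\beta+1/T)$. Consequently,

$$\|\Sigma-(\iota/\mu)\mathbf I\|\le C(\beta+d\beta^2+d/T)\le Cd/\sqrt T.$$

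This proves B3 and gives $\|\mathrm EV_j(T)-\mathbf I\|\le Cd/\sqrt T$.

In either case, acyclicity implies that $x(t)$ depends only on the Poisson points with times in $[t-d\phi,t]$. Split $V_j(T)$ into integrals over time blocks of length $d\phi$. The odd blocks are independent, and so are the even blocks. Each integral is positive semidefinite with norm at most $Cd^2/T$, so the matrix variance of either sum is at most $Cd^2/T$. The matrix Bernstein inequality (Tropp, 2012) and a union bound over $j$ give the first part of (B.1).

For a unit vector $v$, the martingale Bernstein inequality (van de Geer, 1995) gives

$$\mathrm P\{v^\top Y_j\ge y,\ \|V_j(T)\|\le2\}\le\exp\{-y^2/(4+\delta y)\}. \tag{B.2}$$

Taking $y=C\sqrt d$ and a $1/2$-net of the unit sphere proves the second part. ∎

**Lemma B.2 (Quadratic approximation)** *On the event (B.1), for all $j$ and $\|u\|\le1/\delta$,*

$$\big|\ell_j(u)-\|u\|^2+2u^\top Y_j\big|\le C(\epsilon+\delta\|u\|)\|u\|^2. \tag{B.3}$$

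*Consequently, for large $d$ and a suitable constant $C_0$:*

*(a) If $C_0\sqrt d\le r=O(d)$, then $\ell_j(u)\ge r^2/2$ whenever $\|u\|\ge r$.*

*(b) On any linear subspace, with projection $P$, the minimum of $\ell_j$ is $-\|PY_j\|^2+O(\sqrt{\log d})$. Every minimizer is within $O(\log^{1/4}d)$ of $PY_j$.*

**Proof** Directly from (2),

$$\ell_j(u)=-2u^\top Y_j+2\int_0^T(e^{u^\top a_j}-1-u^\top a_j)\lambda_j\,dt.$$

Taylor's formula gives (B.3). This proves (a) on the sphere $\|u\|=r$, and convexity with $\ell_j(0)=0$ extends it outside. In (b), the minimizers therefore have norm $O(\sqrt d)$, where the error in (B.3) is $O(\sqrt{\log d})$. On the subspace, the quadratic part equals $\|u-PY_j\|^2-\|PY_j\|^2$, which gives both claims. ∎

The next proof smooths with the remaining predictable covariance, a device used by Röllin (2018) for scalar martingales.

**Lemma B.3 (Gaussian coupling)** *Let $\zeta$ be independent of the data, and let $\sigma>0$ satisfy $4\epsilon\le\sigma^2\le9$. On an extended probability space there is a standard normal array $Z$ with*

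$$\sum_j\big\|Y_j+\sigma\zeta_j-\sqrt{1+\sigma^2}\,Z_j\big\|=O_{\mathrm P}\big\{\delta d^2\log(2+\sigma^{-1})+\epsilon d^{3/2}/\sigma\big\}.$$

**Proof** Let $B(t)$ be block diagonal with blocks $B_j(t)=(1+\sigma^2)\mathbf I-V_j(t)$. Let $\tau$ be the first time its smallest eigenvalue reaches $\sigma^2/2$, or $T$ if this does not happen.

Take $F$ that is $1$-Lipschitz for the norm $\sum_j\|y_j\|$, and set $U(y,B)=\mathrm EF(y+B^{1/2}\zeta)$. For a vector $a$ supported on block $j$, two Gaussian integrations by parts give

$$|\partial_a^3U|=\big|\mathrm E\big[\partial_aF\cdot\{(a^\top B^{-1/2}\zeta)^2-a^\top B^{-1}a\}\big]\big|\le2\|a\|\,a^\top B_j^{-1}a.$$

The derivative of $U$ with respect to $B$ in the direction $aa^\top$ is $\frac12\partial_a^2U$. Before $\tau$, the drift of $U(Y(t),B(t))$ is therefore

$$\sum_j\lambda_j\big\{U(Y+a_j,B)-U-\partial_{a_j}U-\tfrac12\partial^2_{a_j}U\big\}.$$

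Its absolute value is at most $\delta\sum_j\lambda_ja_j^\top B_j^{-1}a_j=-\delta\frac{d}{dt}\log\det B(t)$. Integrating up to $\tau$ gives

$$\big|\mathrm EF\big(Y(\tau)+B(\tau)^{1/2}\zeta\big)-\mathrm EF\big(\sqrt{1+\sigma^2}\,\zeta\big)\big|\le\delta d(d+1)\log(2+2\sigma^{-2}).$$

Kantorovich–Rubinstein duality yields a coupling with expected distance at most this bound. On the event (B.1), $\tau=T$ and $\|B_j(T)^{1/2}-\sigma\mathbf I\|\le\epsilon/\sigma$, which accounts for the second term. ∎

**Lemma B.4 (Transfer)** *Let $\omega(\pi)\ge cd\log^{3/4}d$ be deterministic weights with $\max_\pi|X_Z(\pi)|/\omega(\pi)=O_{\mathrm P}(1)$. Then $Z$ can be coupled with the data so that*

$$\max_\pi|X_Y(\pi)-X_Z(\pi)|/\omega(\pi)=o_{\mathrm P}(1).$$

**Proof** The function

$$p_\pi(\sigma)=\sum_j\|P_{j,\pi}(Y_j+\sigma\zeta_j)\|^2-(1+\sigma^2)R$$

is a polynomial of degree at most two, with $p_\pi(0)=X_Y(\pi)$. Put $\sigma_0=\log^{-1/8}d$, and apply Lemma B.3 at $\sigma\in\{\sigma_0,1,2,3\}$ to obtain arrays $Z^\sigma$. All the blocks involved have norm $O(\sqrt d)$ w.h.p., so

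$$\max_\pi|p_\pi(\sigma)-(1+\sigma^2)X_{Z^\sigma}(\pi)|=O_{\mathrm P}(d\log^{5/8}d).$$

Hence $p_\pi(1)$, $p_\pi(2)$ and $p_\pi(3)$ are $O_{\mathrm P}(\omega(\pi))$ uniformly in $\pi$. By interpolation, so are the coefficients of $p_\pi$. It follows that $p_\pi(\sigma_0)-p_\pi(0)=o_{\mathrm P}(\omega(\pi))$ uniformly. Take $Z=Z^{\sigma_0}$. ∎

### B.2 Supporting lemmas on random orderings

We use two results from Talagrand (2014, Sections 4.1 and 2.4).

*Ellipsoid theorem.* Let $A$ be a subset of a Hilbert space ellipsoid with semi-axes $\alpha_1\ge\alpha_2\ge\cdots$. There are sets $A_n\subset A$ with $|A_n|\le2^{2^n}$ such that

$$\sup_{t\in A}\sum_{n\ge0}4^n\,\mathrm{dist}(t,A_n)^2\le C\sup_i(i\alpha_i)^2.$$

*Iterated Sudakov inequality.* Let $G$ be a centered Gaussian process, with its $L^2$ metric. Suppose that $t_1,\dots,t_m$ are $\rho_1$-separated, and that each nonempty set $A_i$ lies within distance $\rho_2$ of $t_i$. Then

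$$\mathrm E\sup_{\cup_iA_i}G\ge(c\rho_1-C\rho_2)\sqrt{\log m}+\min_i\mathrm E\sup_{A_i}G.$$

Given a partition of the nodes into ordered lists, a *shuffle* is an order that respects every list.

**Lemma B.5 (Upper bound for shuffles)** *Let $\Pi$ be the set of shuffles of at most $k\le d$ lists, where $d\ge2$. For $v\ge1$, with probability at least $1-e^{-v}$,*

$$\max_{\pi\in\Pi}|X_Z(\pi)|\le C\{\psi(d,k)+d\sqrt v+v\log d\},$$

*where $C$ is an absolute constant.*

**Proof** *Increments.* Subtract from both $P_{j,\pi}$ and $P_{j,\pi'}$ the projection associated with the intercept and the common predecessors of $j$. The remainders are projections, and for either order their ranks sum over $j$ to $K(\pi,\pi')$. Thus $X_Z(\pi)-X_Z(\pi')$ is a difference of two $\chi^2$ variables, each with $K(\pi,\pi')$ degrees of freedom. Therefore

$$\mathrm P\big[|X_Z(\pi)-X_Z(\pi')|>C\{\sqrt{D(\pi,\pi')y}+y\}\big]\le4e^{-y}. \tag{B.4}$$

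Each $X_Z(\pi)$ satisfies the same bound with $d^2$ in place of $D$.

*Encoding.* Cut the lists into at most $2k$ pieces, each of length at most $2d/k$. For a piece $(i_1,\dots,i_n)$, take the step function equal to $\pi(i_l)/d$ on $((l-1)/n,l/n]$. Complete its graph by vertical segments to a monotone curve from $(0,0)$ to $(1,1)$.

In the coordinates $((x+y)/2,(y-x)/2)$, this curve is the graph of a $1$-Lipschitz function $f_\pi$ on $[0,1]$ that vanishes at both ends. Computing the area between two such curves in both coordinate systems gives

$$\sum_l|\pi(i_l)-\pi'(i_l)|=2nd\,\|f_\pi-f_{\pi'}\|_{L^1}.$$

Let $t(\pi)=(t_{a,l})$ collect the orthonormal sine coefficients of these functions over all pieces $a$, divided by $\sqrt{2k}$. Cauchy–Schwarz and Parseval give

$$D(\pi,\pi')\le8d^2\|t(\pi)-t(\pi')\|,\qquad\sum_{a,l}l^2t_{a,l}^2\le1.$$

This ellipsoid has $i\alpha_i\le2k$. So there are sets $\Pi_n\subset\Pi$ with $|\Pi_n|\le2^{2^n}$ such that $D_n(\pi)=D(\pi,\Pi_n)$ satisfies

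$$\sum_n\{2^nD_n(\pi)\}^2\le C(kd^2)^2\quad\text{for all }\pi\in\Pi. \tag{B.5}$$

*Fine scales.* Put $n_0=\lceil\log_2k\rceil$, $n_1=\lceil\log_2d\rceil$ and $n_2=1+\lceil\log_2\{d\log(ek)\}\rceil$. By (B.5), $\Pi$ is covered by $|\Pi_{n_1}|$ balls of radius $Ckd$ in $(\mathbb R^d,\|\cdot\|_1)$. For $n_1<n<n_2$, the volume bound for covering numbers lets us redefine $\Pi_n$ so that

$$\log|\Pi_n|\le C2^n,\qquad D_n(\pi)\le Ckd\,4^{n_1-n}.$$

Set $\Pi_{n_2}=\Pi$, noting that $\log|\Pi|\le d\log k\le2^{n_2}$.

*Chaining.* Link each $\pi$ through its nearest points in $\Pi_{n_0},\dots,\Pi_{n_2}$. Apply (B.4) to all links at level $n$ with $y=C2^n+v$. With probability at least $1-e^{-v}$, every $\pi\in\Pi$ satisfies

$$|X_Z(\pi)|\le Cd\sqrt{k+v}+C\sum_{n=n_0}^{n_2}\Big\{\sqrt{(2^n+v)D_n(\pi)}+2^n+v\Big\}.$$

Hölder's inequality and (B.5) give

$$\sum_{n=n_0}^{n_1}\sqrt{2^nD_n(\pi)}\le C(n_1-n_0+1)^{3/4}d\sqrt k\le C\psi(d,k).$$

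The corresponding terms with $n>n_1$ sum to at most $Cd\sqrt k$. Since $D_n\le Ckd^22^{-n}$, we have $\sum_{n\ge n_0}\sqrt{D_n}\le Cd$. Finally, $\sum_{n\le n_2}2^n\le Cd\sqrt k$ and $n_2\le C\log d$. ∎

The next lemma is a lattice version of the lower bound for up-right matching (Shor, 1986). We prove it with the tent construction familiar from that literature.

**Lemma B.6 (Lower bound for staircases)** *Let $1\le n\le n'$. Let $\xi_{i,l}$ be independent, each distributed as the difference of two independent $\chi_1^2$ variables. Then*

$$\mathrm E\max_{0\le f_1\le\dots\le f_n\le n'}\ \sum_{i=1}^n\sum_{l=1}^{f_i}\xi_{i,l}\ge c\sqrt{nn'}\,\log^{3/4}(en).$$

**Proof** Each $\xi_{i,l}$ has the law of $2|G_1|G_2$, with $G_1,G_2$ independent standard normal variables. By Jensen's inequality over the factors $|G_1|$, we may assume that the $\xi_{i,l}$ are standard normal. For bounded $n$, it suffices to compare $f\equiv0$ with $f\equiv n'$. So let $n$ be large.

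For a $1$-Lipschitz function $f$ on $[0,1]$ that vanishes at both ends, put $f_i=\lfloor n'\{i/n+f(i/n)\}\rfloor$. This sequence is admissible. Let $G_f$ be the corresponding sum divided by $\sqrt{nn'}$. Then

$$\big|\mathrm E(G_f-G_{\tilde f})^2-\|f-\tilde f\|_{L^1}\big|\le2/n.$$

Fix a large even integer $M$, and set $r=\lfloor\log n/(2\log M)\rfloor$ and $s=(8r)^{-1/2}$. We build a tree of such functions, with root $0$ and depth $r$. Inductively, a function $f$ at depth $l-1$ is linear on each of the $M^l$ grid intervals and satisfies $\int(f')^2\le(l-1)s^2\le1/8$.

At least half of these intervals have $|f'|\le1/2$. On $M^l/2$ of them, add or subtract a tent with slopes $\pm s$. The result is $1$-Lipschitz, and $\int(f')^2$ increases by $s^2/2$. By the Varshamov–Gilbert bound, there are at least $\exp(M^l/16)$ sign patterns that differ pairwise in at least $M^l/8$ places. These define the children of $f$.

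Each tent has area $sM^{-2l}/4$. Hence the children are $sM^{-l}/16$-separated in $L^1$, and all descendants of a child lie within $sM^{-l-1}/4$ of it. Since $M^r\le\sqrt n$, the iterated Sudakov inequality applies with $\rho_1^2=sM^{-l}/32$ and $\rho_2^2=sM^{-l-1}$. For $M$ large, each level contributes at least $c\sqrt s$. Thus $\mathrm E\sup G_f\ge cr\sqrt s\ge c\log^{3/4}n$. ∎

The first step of the next proof adapts a Gaussian perturbation argument for near-maximizers (see Ding et al., 2015).

**Lemma B.7 (Near-optimal orders ignore a sparse graph)** *Consider a weak network and a positive sequence $\rho\to0$. Let $A=\{\pi:X_Z(\pi)\ge\max X_Z-\rho d^{3/2}\}$. Then*

$$\max_{\pi\in A}|\mathrm{Back}(\pi)-s^*/2|=o_{\mathrm P}(d).$$

**Proof** Let $\zeta$ be independent of $Z$. Put $\Gamma(\pi)=\sum_jZ_j^\top P_{j,\pi}\zeta_j$ and $Z'=\sqrt{1-\rho}\,Z+\sqrt\rho\,\zeta$. Then

$$X_{Z'}=(1-\rho)X_Z+2\sqrt{\rho(1-\rho)}\,\Gamma+\rho X_\zeta.$$

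Evaluate this identity at a maximizer of $\Gamma$ over $A$, and take expectations. We have $\mathrm E\max X_{Z'}=\mathrm E\max X_Z$, and Lemma B.5 with $k=d$ gives $\mathrm E\max|X_Z|\le Cd^{3/2}$. It follows that $\mathrm E\max_A\Gamma\le C\sqrt\rho\,d^{3/2}$.

Fix $\alpha>0$, and let $A_0$ be a maximal $\alpha^2d^2$-separated subset of $A$ for the distance $D$. Given $Z$, the process $\Gamma$ is centered Gaussian. The variance of $\Gamma(\pi)-\Gamma(\pi')$ is the sum of $Z_{i,j}^2+Z_{j,i}^2$ over the pairs on which the orders disagree.

Distinct elements of $A_0$ disagree on at least $\alpha^2d^2/2$ pairs. For a small $c_\alpha>0$, w.h.p. at most $\alpha^2d^2/4$ pairs have $Z_{i,j}^2+Z_{j,i}^2<c_\alpha$. All these variances are therefore at least $c_\alpha\alpha^2d^2/4$. Sudakov's inequality, applied conditionally on $Z$, and Markov's inequality give $\log|A_0|=o_{\mathrm P}(d)$.

The law of $A$ is invariant under relabeling of the nodes. We may therefore relabel the true graph uniformly at random, independently of $Z$. For a fixed order $\pi_0$, call an edge *short* if its endpoints are within $2\alpha d$ positions of each other. The mean of $\mathrm{Back}(\pi_0)$ is $s^*/2$, and the mean number of short edges is at most $C\alpha d$.

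A transposition of labels changes either count by at most $2\Delta$. By the bounded-difference inequality for random permutations (Maurey, 1979), either count deviates from its mean by more than $\alpha d$ with probability at most $2e^{-c\alpha^2d}$. Hence w.h.p. no such deviation occurs for any $\pi_0\in A_0$.

Every $\pi\in A$ has $D(\pi,\pi_0)\le\alpha^2d^2$ for some $\pi_0\in A_0$. At most $\alpha d$ nodes then move by more than $\alpha d$ positions. An edge can change orientation only if it is short or meets one of these nodes. Thus $|\mathrm{Back}(\pi)-s^*/2|\le C\alpha d$, and $\alpha$ was arbitrary. ∎

### B.3 Proofs of the results in Section 3

All estimators exist on the event (B.1), by Lemma B.2(a).

**Proof of Lemma 1.** Apply Lemma B.2(b) to the subspace given by $w_{j,j}=0$, whose projection $P$ is deterministic. By Lemma B.1, $\sqrt T(w_{i,j}-w^*_{i,j})=v^\top u$ for a deterministic vector $v$ with $\|v\|\le C$. Hence

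$$\sqrt T(\hat w_{i,j}-w^*_{i,j})=(Pv)^\top Y_j+O(\log^{1/4}d).$$

Inequality (B.2) and a union bound over $i,j$ finish the proof. ∎

**Proof of Theorem 1.** Write $\psi=\psi(d,k)$, and note that $cd\log^{3/4}d\le\psi\le Cd^{3/2}$. Call a node *misplaced* in $\pi$ if it precedes one of its true parents. Let $m(\pi)$ be the number of misplaced nodes.

By Dilworth's theorem, $k$ directed paths, possibly overlapping, cover the nodes. Given a set of $m$ nodes, cut each path just before each of these nodes, and delete repeated nodes. This produces at most $\min\{d,k(m+1)\}$ lists. Every order whose misplaced nodes form the given set is a shuffle of these lists.

Apply Lemma B.5 with $v=2(m+1)\log d$, and take a union bound over $m$ and the at most $d^m$ sets. Since $\psi(d,k')\le\sqrt{k'/k}\,\psi$ for $k\le k'\le d$, the first bound below holds w.h.p. Lemma B.4 then gives the second. Uniformly in $\pi$,

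$$|X_Z(\pi)|\le C\sqrt{1+m(\pi)}\,\psi,\qquad|X_Y(\pi)-X_Z(\pi)|=o_{\mathrm P}\big(\sqrt{1+m(\pi)}\,\psi\big). \tag{B.6}$$

If $j$ is not misplaced, its feasible vectors $u$ form the range of $P_{j,\pi}$. By Lemma B.2(b), its contribution to $\ell(\pi)$ is

$$-\|P_{j,\pi}Y_j\|^2+O(\sqrt{\log d}). \tag{B.7}$$

*Part (i).* Put $r^2=cC_*\psi$, with $c$ from Lemma B.1. A misplaced node has a true coefficient set to zero, so all its feasible vectors satisfy $\|u\|\ge r$. By Lemma B.2(a), it contributes at least $r^2/2$. Thus w.h.p., for every $\pi$,

$$\ell(\pi)\ge-R+m(\pi)r^2/2-C\sqrt{1+m(\pi)}\,\psi.$$

A true topological order has $\ell(\pi)\le-R+C\psi$. For $C_*$ large, every minimizing order therefore has $m(\pi)=0$.

The true parameter is feasible for such an order, so $\ell_j(\hat u_j)\le0$ for each $j$. This forces $\|\hat u_j\|<r$, and hence $\|\hat w_j-w_j^*\|<\beta$. Every true edge is retained with the correct sign.

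*Part (ii).* Fix a small $\alpha\in(0,1/2)$, and put

$$k'=\min\{k,\lfloor\alpha d/2\rfloor\},\qquad n=\lfloor\alpha d/k'\rfloor-1,\qquad d'=k'(n+1),\qquad n'=d-d'.$$

For large $d$, we have $1\le n\le n'$, $\alpha d/2\le d'\le\alpha d$ and $n'\ge d/2$. The graph has three parts:

- a *spine*, which is a directed path on $k'$ nodes;
- $k'$ *teeth*, each a directed path on $n$ nodes, where the last node of tooth $a$ points to spine node $a$;
- a *tail*, which is a directed path on $n'$ nodes, entered from the last spine node.

This graph has width $k'$ and maximum degree at most three. It is a path when $k=1$. Put $\psi'=\psi(d',k')$, so that $\psi'\ge c_\alpha\psi$.

Let $\Pi^0$ be the set of true topological orders. In each of them, the $d'$ spine and tooth nodes come first and form a shuffle of $k'$ lists, obtained by appending the spine to the first tooth. The tail contributes to $X_Z$ a centered $\chi^2$ variable that is $O_{\mathrm P}(d)$ and does not depend on the order. Lemma B.5, applied to the first $d'$ nodes with $v=\log d$, gives

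$$\max_{\Pi^0}X_Z\le C\psi'+o_{\mathrm P}(\psi). \tag{B.8}$$

Let $\Pi^1$ be the set of orders that shuffle the teeth with the tail and end with the spine in its own order. Their only misplaced node is the first node of the tail.

Suppose that the $i$th node $p_i$ of a tooth is placed after exactly $f_i$ tail nodes $q_1,\dots,q_{f_i}$. The pairs between this tooth and the tail then contribute to $X_Z$ a fixed mean-zero term plus

$$\sum_{i}\sum_{l\le f_i}\big(Z_{q_l,p_i}^2-Z_{p_i,q_l}^2\big).$$

Maximize this sum separately for each tooth. Nodes falling in the same gap of the tail are arranged by tooth index, and then by position in the tooth. The resulting order lies in $\Pi^1$ and depends only on the tooth–tail entries of $Z$, so all other terms of $X_Z$ have mean zero. By Lemma B.6,

$$\mathrm E\max_{\Pi^1}X_Z\ge ck'\sqrt{nn'}\,\log^{3/4}(en)\ge c\alpha^{-1/2}\psi'. \tag{B.9}$$

The Gaussian Poincaré inequality bounds the variance of this maximum by $4d(d+1)=o(\psi^2)$. The constants in (B.8) and (B.9) are absolute. Choosing $\alpha$ small and using (B.6), we obtain w.h.p.

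$$\max_{\Pi^1}X_Y-\max_{\Pi^0}X_Y\ge c_\alpha\psi.$$

For an order in $\Pi^1$, the misplaced node $j$ has a feasible vector of norm $\theta$. By (B.3) and (B.1), its contribution is at most $-\|P_{j,\pi}Y_j\|^2+C(\theta^2+d)$. Together with (B.7), this gives

$$\min_{\Pi^1}\ell-\min_{\Pi^0}\ell\le-c_\alpha\psi+C\iota T\beta^2+O(d\sqrt{\log d}).$$

For small $c_*$ and large $d$, the right side is negative, so no true topological order is optimal. An acyclic estimate containing every true edge would have a topological order in $\Pi^0$. Hence $\mathrm{Mi}\ge1$. ∎

**Proof of Theorem 2.** For node $j$, an order imposes $u_j=0$ and $u_i=-\theta_{i,j}$ whenever $j\prec i$. Under these constraints, the minimum of $\|u\|^2-2u^\top Y_j$ is

$$-\|P_{j,\pi}Y_j\|^2+\sum_{i:\,j\prec i}(\theta_{i,j}^2+2\theta_{i,j}Y_{i,j}).$$

There is a feasible vector of norm at most $\sqrt\Delta\,\theta$. By Lemma B.2(a), the minimizers of $\ell_j$, like that of the quadratic, have norm $O(\sqrt d+\theta)$. On this range the error in (B.3) is $O(\sqrt{\log d})+o(\theta^2)$.

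Since $\mathrm EY_{i,j}^2\le2$, we have $\sum_{i,j}|\theta_{i,j}Y_{i,j}|=O_{\mathrm P}(d\theta)$. Lemmas B.5 and B.4, with $\omega\equiv d^{3/2}$, now give, uniformly in $\pi$,

$$\ell(\pi)=-R-X_Z(\pi)+\theta^2\,\mathrm{Back}(\pi)+o_{\mathrm P}(d^{3/2}+d\theta^2).$$

If $\theta^2=o(\sqrt d)$, then $X_Z(\hat\pi)\ge\max X_Z-o_{\mathrm P}(d^{3/2})$. Lemma B.7 applies with $\rho\to0$ sufficiently slowly and gives the limit $1/2$.

If $\theta^2/\sqrt d\to\infty$, comparison with a true topological order gives $\theta^2\,\mathrm{Back}(\hat\pi)\le O_{\mathrm P}(d^{3/2})+o_{\mathrm P}(d\theta^2)$. Hence $\mathrm{Back}(\hat\pi)=o_{\mathrm P}(d)$. ∎

**Proof of Theorem 3.** Label the path $1\to\cdots\to d$. Put $z=\sqrt{2\gamma\log d}$, $p=d^{-\gamma}$ and

$$h(y)=\big(|y|-z|z/y|^q\big)_+^2,\qquad h(0)=0.$$

*Reduction.* Lemma B.3 with $\sigma=d^{-4}$ gives $\max_j\|Y_j-Z_j\|=O_{\mathrm P}(d^{-3})$. The choice $w_j=0$, $u_0=0$ is always feasible and has no penalty. By Lemma B.2(a), all penalized minimizers, under any support restriction, therefore have $\|u\|=O(d)$. There the error in (B.3) is $O(d^{-6})$. In particular,

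$$\breve v_{i,j}:=\sqrt{\iota T}\,\breve w_{i,j}=\theta_{i,j}+Y_{i,j}+O(d^{-3}).$$

Multiply (2) by $2T$, and write $v=\sqrt{\iota T}\,w_{i,j}$ and $y=\theta_{i,j}+Y_{i,j}$. The quadratic approximation separates into the terms $(v-y)^2+2z|z/\breve v_{i,j}|^q|v|$. Allowing $v\ne0$ lowers such a term by $(|y|-z|z/\breve v_{i,j}|^q)_+^2$.

For $|y-\breve v_{i,j}|\le1$, this gain vanishes if $|y|\le z/2$, and otherwise has gradient $O(|y|)$ in $(y,\breve v_{i,j})$. Also $\sum_{i,j}(1+|\theta_{i,j}+Z_{i,j}|)=O_{\mathrm P}(d^2)$. So, uniformly over sets $E$ of permitted edges, the minimum of the scaled objective is

$$\text{(a term not depending on }E)-\sum_{(i,j)\in E}h(\theta_{i,j}+Z_{i,j})+o_{\mathrm P}(1). \tag{B.10}$$

Each true edge has gain $\{1+o_{\mathrm P}(1)\}\theta^2$, uniformly. Hence a permitted true edge is never estimated as zero, which proves (i).

For $i<j$, let $\xi_{i,j}=h(Z_{j,i})-h(Z_{i,j})$. These variables are independent, identically distributed and symmetric. By (B.10), an order with $m=\mathrm{Back}(\pi)\ge1$ improves on the true order by

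$$\Xi(\pi)-\{1+o_{\mathrm P}(1)\}m\theta^2,\qquad\Xi(\pi)=\sum_{i<j,\ j\prec i}\xi_{i,j}. \tag{B.11}$$

Since $(|y|-z)_+^2\le h(y)\le9(|y|-z)_+^2$, we have $\mathrm E|\xi_{i,j}|^l\le p\,C^l\,l!$ for all $l\ge1$, and $\mathrm{var}(\xi_{i,j})=d^{-\gamma+o(1)}$.

*Part (ii).* By Bernstein's inequality, w.h.p. every rectangle $S$ of index pairs above the diagonal satisfies

$$\Big|\sum_S\xi_{i,j}\Big|\le C\log d\,\big(\sqrt{p|S|}+1\big),\qquad\sum_S|\xi_{i,j}|\le C\log d\,(p|S|+1).$$

The $m$ backward edges cut the path into $m+1$ intervals, of which $\pi$ is a shuffle. For intervals $I<J$, the inverted pairs form a staircase in $I\times J$. Splitting at the middle row gives one rectangle inside the staircase, one outside, and two undecided rectangles of at most half the total area. After $l$ rounds, there are at most $2^l$ undecided rectangles, of total area at most $2^{-l}|I||J|$.

Put $\nu=p|I||J|$, and stop as soon as $2^l\ge1+\sqrt\nu$. By Cauchy–Schwarz, the inside rectangles of each round contribute at most $C\log d\,(1+\sqrt\nu)$. The second rectangle bound gives the same estimate for the final undecided rectangles. There are $O(\log d)$ rounds, so summing over $I,J$ gives

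$$\Xi(\pi)\le C\log^2d\,(m^2+md\sqrt p).$$

For $m>d\sqrt p$, use instead $\Xi(\pi)\le\sum|\xi_{i,j}|=O_{\mathrm P}(pd^2)$. In both cases, w.h.p. $\Xi(\pi)\le Cm\,d^{1-\gamma/2}\log^2d$. If $b>1-\gamma/2$, then (B.11) is negative for every false order. The true order is selected, and all its true edges are retained.

*Part (iii).* Fix $r$, and take $2r$ consecutive blocks of $\lfloor d/(2r)\rfloor$ nodes. Exchanging blocks $2l-1$ and $2l$ makes exactly one true edge backward. The $r$ resulting values of $\Xi$ are independent. By Lyapunov's theorem, they are asymptotically centered normal with standard deviation $d^{1-\gamma/2+o(1)}\gg\theta^2$. The probability that none exceeds $2\theta^2$ therefore tends to $2^{-r}$.

Since $r$ is arbitrary, w.h.p. the true order is not optimal. It is the only order compatible with all edges of the path, so $\mathrm{Mi}\ge1$. ∎
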